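# Spiking noise can force optimal neural codes to break stimulus symmetries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given enough neurons, must an optimal code for a symmetric stimulus have a symmetric representational similarity matrix (RSM)? Here, we prove that under Poisson noise it need not. We fix the tuning curve shape and the spike budget, and optimize the preferred directions over all finite and infinite populations. For rectified cosine tuning on a sphere, every information-maximizing population has a gauge-dependent RSM, in every dimension and at every spike budget. For Gaussian stimuli and locally linear neurons modulated sufficiently weakly about a positive baseline, we identify optimal populations. In the plane, as the signal-to-noise ratio grows, they pass from two nearly orthogonal cell types to regular tilings with exactly 4, 5, 6, … cell types. Zeros of Laguerre polynomials separate these phases, both for information and for reconstruction error. In the same regime, the first two phases in any dimension are a disentangled code and an ON/OFF code. Later phases include the icosahedron in dimension 3, the $E_8$ roots in dimension 8, and the shortest Leech vectors in dimension 24.

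## 1 Introduction

Many sensory variables have no privileged value. When all directions are equally likely, theories of efficient coding usually prescribe a homogeneous population, and attribute departures from homogeneity to the stimulus statistics (Brunel & Nadal, 1998; Ganguli & Simoncelli, 2014).

Pashakhanloo & Zavatone-Veth (2026) showed that homogeneity matters when neural codes are compared. A finite tiling of the circle has an arbitrary orientation, or *gauge*. Changing the gauge preserves performance on symmetry-respecting tasks, even under Poisson noise, but changes the RSM. At fixed tuning width, this confound disappears as the tiling becomes dense. They found numerically that learning can preserve it by collapsing many neurons onto a few directions. They left open how stimulus symmetries affect whether biological constraints select a unique RSM or an axis-aligned code.

Is gauge dependence, then, only a symptom of having too few neurons, or of using them badly? Concavity suggests so. If performance is concave in the composition of the population, pooling rotated copies of a code cannot hurt. Mutual information has this property under additive Gaussian noise (Payaró & Palomar, 2009), as do its standard approximations by Fisher information (Huang & Zhang, 2018).

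We show that under spiking noise the optimum itself can break the symmetry, however many neurons are available. We prove this first for information in the rectified model of Pashakhanloo & Zavatone-Veth, at every spike budget (Theorem 1). We then turn to weakly modulated neurons encoding Gaussian stimuli. There, an explicit sequence of coefficients reduces the optimization to a problem about spherical designs (Theorem 2). For locally linear neurons in the plane, this determines the number of cell types at every signal-to-noise ratio except the transition points (Corollary 3). Thus, the finite regular tilings from which the confound was first derived can be the only optima of an unlimited population.

## 2 Symmetry breaking in a toy model

Let $x$ be uniform on $\mathbb S^{d-1}$. Suppose that a neuron with preferred direction $w\in\mathbb S^{d-1}$ fires Poisson spikes at a rate proportional to $1+a\,w\cdot x$, where $0<a<1$. Let $\nu$ be the distribution of preferred directions, and $T$ the expected total spike count. As $T\to0$, the mutual information is, uniformly in $\nu$,

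$$
TI_1-\frac{T^2}{2}\iint\phi\Big(\frac{a^2}{d}\,w\cdot w'\Big)\,d\nu\,d\nu+o(T^2),\qquad \phi(c)=(1+c)\log(1+c)-c,
$$

where $I_1$ does not depend on $\nu$. This is the expansion of Panzeri et al. (1999), and it also follows from Lemma 1 below.

The ratio $\phi(c)/c^2=\int_0^1(1-r)(1+rc)^{-1}dr$ is strictly decreasing. Hence

$$
\iint\phi\Big(\frac{a^2}{d}\,w\cdot w'\Big)d\nu\,d\nu\ \ge\ \phi\Big(\frac{a^2}{d}\Big)\iint(w\cdot w')^2d\nu\,d\nu\ \ge\ \frac1d\,\phi\Big(\frac{a^2}{d}\Big).
$$

Equality requires any two preferred directions to be equal or orthogonal, and $\int ww^\top d\nu=I/d$. Therefore, as $T\to0$, optimal populations concentrate on an orthonormal basis. The stimulus has no preferred axes, but the code chooses some.

## 3 Formalizing optimality for populations of arbitrary size

### 3.1 Populations, objectives, and RSMs

Let $x\in\mathbb R^d$, $d\ge2$, have a rotation-invariant law $\mu$ with finite variance. Let $\lambda_w(x)\ge0$ be a continuous function of $w\cdot x$, bounded on the support of $\mu$. Given $x$, neurons $i=1,\dots,n$ emit independent Poisson counts with means $T\lambda_{w_i}(x)/n$.

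Labeling each spike by its neuron's preferred direction loses no information. It gives a Poisson process on the sphere with intensity $T\lambda_w(x)\,\nu(dw)$, where $\nu$ is the empirical distribution of the $w_i$. This makes sense for any probability measure $\nu$, which we call a *population*. We call its atoms *cell types*, and write $\omega$ for the uniform population. All populations have the same expected spike count.

We consider two objectives $\mathcal F(\nu)$:

- **Information:** the mutual information between $x$ and the spikes.
- **Reconstruction:** minus the mean squared error of the optimal decoder of $x$.

Both are invariant under orthogonal transformations of $\nu$. The RSM of the mean responses and its gauge dependence are

$$
K_\nu(x,x')=\int\lambda_w(x)\lambda_w(x')\,d\nu,\qquad \Delta(\nu)=\sup_{g,x,x'}|K_\nu(gx,gx')-K_\nu(x,x')|,
$$

where $g\in\mathrm{SO}(d)$ and $x,x'\in\operatorname{supp}\mu$.

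### 3.2 Marginal value and redundancy

Write $\langle\cdot\rangle$ for the posterior average and $\mathbb E$ for the average over spikes. For $\lambda=\lambda_w$, $\lambda'=\lambda_{w'}$, and $\xi=x-\langle x\rangle$, put

$$
l=\langle\lambda\rangle,\quad l'=\langle\lambda'\rangle,\quad u=\langle\lambda\lambda'\rangle,\quad c=\frac{u}{ll'}-1,\quad v=\langle\xi\lambda\rangle,\quad v'=\langle\xi\lambda'\rangle,\quad q=\langle\xi\lambda\lambda'\rangle .
$$

Define the marginal value $G$ and the redundancy $H$ by

$$
\begin{aligned}
&\text{information:} && G_\nu(w)=\mathbb E\big[\langle\lambda\log\lambda\rangle-l\log l\big], && H_\nu(w,w')=\mathbb E\big[ll'\phi(c)\big],\\
&\text{reconstruction:} && G_\nu(w)=\mathbb E\,\frac{|v|^2}{l}, && H_\nu(w,w')=\mathbb E\Big[2c\,v\cdot v'-u\Big|\frac qu-\frac vl-\frac{v'}{l'}\Big|^2\Big].
\end{aligned}\tag{1}
$$

For signed measures, we write $\delta(\psi)=\int\psi\,d\delta$ and $H(\delta,\delta')=\iint H\,d\delta\,d\delta'$.

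**Lemma 1.** *For the reconstruction objective, assume that $\inf\lambda>0$. Then $\mathcal F$, $G$ and $H$ are jointly continuous in $(T\nu,w,w')$, with the weak topology on measures. Along a segment $\nu_\theta=\nu_0+\theta\delta$ of finite nonnegative measures,*

$$
\mathcal F(\nu_1)-\mathcal F(\nu_0)=T\,\delta(G_{\nu_0})-T^2\int_0^1(1-\theta)H_{\nu_\theta}(\delta,\delta)\,d\theta,\tag{2}
$$

$$
G_{\nu_1}(w)-G_{\nu_0}(w)=-T\int_0^1\delta\big(H_{\nu_\theta}(w,\cdot)\big)\,d\theta.\tag{3}
$$

The proof is in Appendix A. By compactness, optimal populations exist. Moving mass toward a single direction shows that an optimal $\nu$ is supported on the maximizers of $G_\nu$. Finally, $G_\omega$ is constant by symmetry, so the linear term in (2) vanishes when we compare any population with $\omega$.

## 4 Rectified Poisson neurons never maximize information by tiling uniformly

**Theorem 1.** *Let $x$ be uniform on $\mathbb S^{d-1}$ with $d\ge2$, let $\lambda_w(x)=\operatorname{ReLU}(w\cdot x)$, and let $T>0$. There is an $\varepsilon_0>0$, depending only on $d$ and $T$, such that every finite or infinite population whose information is within $\varepsilon_0$ of the maximum has $\Delta(\nu)\ge\varepsilon_0$.*

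Empirical measures are weakly dense, so this bound applies to the best $n$-neuron populations for all large $n$. Their gauge dependence does not vanish as $n\to\infty$.

The mechanism involves neurons whose receptive fields barely overlap. If the overlap has width $\varepsilon$, both fire with probability of order $\varepsilon^3$, and such a coincidence carries information of order $\log(1/\varepsilon)$. At fine scales, this logarithm outweighs the redundancy between neighboring neurons. Appendix B makes this precise.

## 5 Weak modulation selects discrete cell types

### 5.1 Reduction to spherical designs

Throughout this section we assume the following.

**(W)** The stimulus is $x\sim\mathcal N(0,I_d)$, and $\lambda_w(x)=f(a\,w\cdot x)$. The function $f$ is smooth, it and each of its derivatives are bounded, $\inf f>0$, and $f(0)=f'(0)=1$. The signal-to-noise ratio $S=Ta^2/d$ is held fixed, and the modulation depth $a$ is small.

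To leading order, all populations with isotropic second moments now perform equally well. The tie is broken by coefficients $\rho_j$, which we define through formal power series. Put $\sigma^2=1/(1+S)$ and $\tau=\sigma^2t$, and let

$$
c=\sum_{i\ge1}\frac{\tau^i}{i!}\frac{f^{(i)}(z)f^{(i)}(z')}{f(z)f(z')},\qquad
\sum_{j\ge2}\rho_jt^j=e^{S\tau\,\partial_z\partial_{z'}}\Psi\Big|_{z=z'=0},\tag{4}
$$

where

$$
\Psi_{\rm info}=f(z)f(z')\phi(c),\qquad
\Psi_{\rm rec}=2\sigma^2\tau\Big[c\,f'(z)f'(z')-f(z)f(z')\frac{\partial_zc\;\partial_{z'}c}{1+c}\Big].
$$

In both cases $\rho_2>0$.

Let $M_j(\nu)=\int w^{\otimes j}d\nu$. Let $\mathcal D_k$ be the set of populations with $M_j(\nu)=M_j(\omega)$ for $2\le j<k$. For $k\ge4$ these are the weighted spherical $(k-1)$-designs: they integrate polynomials of degree below $k$ exactly as $\omega$ does.

**Theorem 2.** *Assume (W) and fix either objective. Suppose that $\rho_2,\dots,\rho_{k-1}>0$ and $\rho_k<0$ for some $k\ge3$.*

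*(a) As $a\to0$, every weak limit of optimal populations maximizes $\|M_k(\nu)\|$ over $\mathcal D_k$.*

*(b) If $k=3$, then for all sufficiently small $a$, every optimal population consists of exactly $d$ cell types. As $a\to0$, their directions become orthogonal and their proportions tend to $1/d$.*

*(c) If $(d,k)$ appears below, then for all sufficiently small $a$, the optimal populations are exactly the uniform measures on orthogonal images of the listed configuration.*

| $d$ | $k$ | Configuration | Cell types |
|---|---|---|---|
| 2 | any $k\ge4$ | regular $k$-gon | $k$ |
| any | 4 | $\pm e_1,\dots,\pm e_d$ | $2d$ |
| 3 | 6 | icosahedron | 12 |
| 8 | 8 | roots of $E_8$ | 240 |
| 24 | 12 | shortest Leech vectors | 196,560 |

We prove this in Appendices C and D. The counts in (b) and (c) are exact at nonzero $a$. How small $a$ must be depends on $d$, $S$ and $f$. In both cases $\Delta$ stays bounded away from zero as $a\to0$ (Appendix D.5), although probes of norm comparable to $1/a$ are needed to see the full effect.

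### 5.2 Laguerre polynomials set the number of cell types

Suppose that $f(z)=1+z$ near zero. This describes a ReLU neuron with positive bias, given a smooth floor and ceiling away from its operating point. Set $\alpha=2$ for information and $\alpha=0$ for reconstruction. Up to a positive factor,

$$
\Psi=\sum_{i\ge0}(-1)^i\frac{i!}{(i+\alpha)!}\,\tau^{i+2}\big[(1+z)(1+z')\big]^{-i-1}.
$$

The operator in (4) sends $[(1+z)(1+z')]^{-i-1}$ to $\sum_{r\ge0}\frac{(S\tau)^r}{r!}\big(\frac{(i+r)!}{i!}\big)^2$. Collecting powers of $\tau$ gives, with positive constants of proportionality,

$$
\rho_{m+2}\ \propto\ \sum_{i=0}^m\frac{(-1/S)^i}{i!\,(i+\alpha)!\,(m-i)!}\ \propto\ L_m^{(\alpha)}(1/S),
$$

where $L_m^{(\alpha)}$ is the Laguerre polynomial.

For $k\ge3$, let $S_k$ be the reciprocal of the smallest zero of $L^{(\alpha)}_{k-2}$, and put $S_2=0$. These polynomials are positive at the origin, and their zeros are positive, simple and interlacing. Moreover, $S_k\sim4k/j_{\alpha,1}^2$, where $j_{\alpha,1}$ is the first positive zero of the Bessel function $J_\alpha$ (Szegő, 1975). Hence $S_k$ increases to infinity.

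If $S_{k-1}<S<S_k$, then $1/S$ lies below all zeros of $L_m^{(\alpha)}$ for $m<k-2$, and above exactly one zero of $L^{(\alpha)}_{k-2}$. This proves the following.

**Corollary 3.** *Assume (W), with $f(z)=1+z$ near zero. If $S_{k-1}<S<S_k$, then Theorem 2 applies with this $k$. In particular, in the plane and for sufficiently small $a$, optimal populations have two cell types when $k=3$, and are exactly the regular $k$-gons when $k\ge4$.*

| | $S_3$ | $S_4$ | $S_5$ | $S_6$ | $S_7$ | $S_8$ |
|---|---|---|---|---|---|---|
| Information | 1/3 | 1/2 | 0.659 | 0.815 | 0.970 | 1.124 |
| Reconstruction | 1 | 1.707 | 2.405 | 3.100 | 3.794 | 4.487 |

For example, under these assumptions the four-direction arrangement studied by Pashakhanloo & Zavatone-Veth is the optimal autoencoder when $1<S<1+1/\sqrt2$. For large $S$, the index grows as $k\approx6.59\,S$ for information and $k\approx1.45\,S$ for reconstruction.

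### 5.3 Disentangling without preferred axes

For general $f$, put $\beta=f''(0)$. The $\tau^2$ term of $\Psi$ is proportional to $J(z)J(z')$, where $J=f'^2/f$ and $J'(0)=2\beta-1$. Including the $\tau^3$ term at the origin gives

$$
\rho_3^{\rm info}\propto3S(2\beta-1)^2+3\beta^2-1,\qquad \rho_3^{\rm rec}\propto S(2\beta-1)^2+\tfrac12\beta^2-(1-\beta)^2 .
$$

Whenever the relevant expression is negative, Theorem 2(b) gives one cell type per stimulus dimension. For the squaring nonlinearity, $f(z)=(1+z/2)^2$ near zero, both expressions are negative at *every* $S$.

The nonlinearity matters. If $f(z)=e^z$ near zero, then $c=e^\tau-1$ and every $\rho_j$ is positive. Equation (10) below then shows that optimal populations converge to $\omega$ as $a\to0$.

## 6 Discussion

In these models, optimality and an unlimited supply of neurons do not select a unique RSM. They select a continuous family of equally good RSMs. Discrete cell types and privileged axes therefore need not reflect any anisotropy in the stimulus.

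The failure of concavity is not itself new: Kireeva & Mourrat (2023) established it for non-Gaussian channels. For information, the marginal value in (1) is the Poisson identity of Guo et al. (2008), and the redundancy at $T=0$ appears in Panzeri et al. (1999). Our contribution is to determine the consequences for globally optimal codes of symmetric stimuli.

For scalar stimuli, efficient coding is known to produce staircase tuning curves, with a hierarchy of transitions (Nikitin et al., 2009; Shao et al., 2023), and to split cells into types with different thresholds (Kastner et al., 2015). Those results do not involve a continuous symmetry. Whittington et al. (2023) and Dorrell et al. (2025) derive disentangled codes from non-negativity and energy costs, with the axes supplied by the data. Braun et al. (2025) and Theiss et al. (2026) give conditions under which norm minimization selects a unique RSM. To our knowledge, Theorems 1 and 2 and the Laguerre thresholds are new. Our treatment of designs uses the polynomial method of Delsarte et al. (1977).

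Several limitations remain. We assume independent Poisson noise and a common tuning curve shape, and we do not study learning. The proof of Theorem 1 uses rates that vanish exactly, and gives no explicit $\varepsilon_0$. Theorem 2 requires weak modulation, and the advantage over $\omega$ is only of order $a^{2k-4}$. The early phases are therefore the most likely to matter biologically. We have not classified the optima at the transition points, or for pairs $(d,k)$ outside parts (b) and (c).

## References

- Bannai & Sloane (1981). Uniqueness of certain spherical codes. *Canad. J. Math.* 33.
- Braun, Grant & Saxe (2025). Not all solutions are created equal. *ICML*.
- Brunel & Nadal (1998). Mutual information, Fisher information, and population coding. *Neural Comput.* 10.
- Delsarte, Goethals & Seidel (1977). Spherical codes and designs. *Geom. Dedicata* 6.
- Dorrell et al. (2025). Range, not independence, drives modularity in biologically inspired representations. *ICLR*.
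- Ganguli & Simoncelli (2014). Efficient sensory encoding and Bayesian inference with heterogeneous neural populations. *Neural Comput.* 26.
- Guo, Shamai & Verdú (2008). Mutual information and conditional mean estimation in Poisson channels. *IEEE Trans. Inf. Theory* 54.
- Huang & Zhang (2018). Information-theoretic bounds and approximations in neural population coding. arXiv:1611.01414.
- Huffman & Sloane (1979). Most primitive groups have messy invariants. *Adv. Math.* 32.
- Kastner, Baccus & Sharpee (2015). Critical and maximally informative encoding between neural populations in the retina. *PNAS* 112.
- Kireeva & Mourrat (2023). Breakdown of a concavity property of mutual information for non-Gaussian channels. arXiv:2304.05129.
- Nikitin, Stocks, Morse & McDonnell (2009). Neural population coding is optimized by discrete tuning curves. *Phys. Rev. Lett.* 103.
- Panzeri, Schultz, Treves & Rolls (1999). Correlations and the encoding of information in the nervous system. *Proc. R. Soc. B* 266.
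- Pashakhanloo & Zavatone-Veth (2026). Stimulus symmetries can confound representational similarity analyses. arXiv:2605.21324.
- Payaró & Palomar (2009). Hessian and concavity of mutual information, differential entropy, and entropy power in linear vector Gaussian channels. arXiv:0903.1945.
- Schneider (2014). *Convex Bodies: The Brunn–Minkowski Theory*, 2nd ed.
- Shao, Meister & Gjorgjieva (2023). Efficient population coding of sensory stimuli. *Phys. Rev. Research* 5.
- Szegő (1975). *Orthogonal Polynomials*, 4th ed.
- Theiss, Braun, Saxe & Grant (2026). Parameter symmetries determine representational geometry in overparameterized nonlinear networks. arXiv:2609.39078.
- Whittington, Dorrell, Ganguli & Behrens (2023). Disentanglement with biological constraints. *ICLR*.

## A Proof of Lemma 1

Write $\pi=T\nu$. Relative to the measure $\sum_N\pi^{\otimes N}/N!$, spikes at $w_1,\dots,w_N$ have likelihood

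$$
L(x)=e^{-\int\lambda_w(x)\,d\pi}\prod_i\lambda_{w_i}(x).
$$

Let $Z=\int L\,d\mu$. Up to an additive constant, each objective equals $[\Phi]:=\sum_N\frac1{N!}\int\Phi(L)\,d\pi^{\otimes N}$, with

$$
\Phi(L)=\int L\log(L/Z)\,d\mu\qquad\text{or}\qquad\Phi(L)=\frac1Z\Big|\int xL\,d\mu\Big|^2 .
$$

First suppose that $\inf\lambda>0$. The $N$th integrand and its first two derivatives along the segment are bounded by $C^{N+1}$, so we may differentiate termwise. Varying $\pi^{\otimes N}$ appends a spike at $w$, which replaces $L$ by $\lambda_wL$. Varying the exponential moves $L$ in the direction $-\lambda_wL$. Thus

$$
\frac{d}{d\theta}[\Phi]=T\int[\mathcal A_w\Phi]\,d\delta(w),\qquad \mathcal A_w\Phi(L)=\Phi(\lambda_wL)-\partial_\epsilon\Phi(L+\epsilon\lambda_wL)\big|_{\epsilon=0}.
$$

For information, $\mathcal A_w\Phi=Z(\langle\lambda\log\lambda\rangle-l\log l)$. The first term is linear in $L$, so $\mathcal A_{w'}$ annihilates it. For the second,

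$$
\mathcal A_{w'}(Zl\log l)=Z\big[u\log(u/l')-u\log l-u+ll'\big]=Zll'\phi(c).
$$

For reconstruction, $\mathcal A_w\Phi=Z|v|^2/l$, and

$$
\frac1Z\mathcal A_{w'}\mathcal A_w\Phi=u\Big|\frac qu-\frac{v'}{l'}\Big|^2-\frac{2v\cdot q}{l}+2v\cdot v'+\frac{u|v|^2}{l^2}.
$$

Completing the square gives minus the integrand in (1). This proves (2) and (3). Each series converges uniformly and has jointly continuous terms, which proves continuity.

For information with vanishing rates, add a positive constant to $\lambda$ and let it tend to zero. Since $u\le C\min(l,l')$, the integrands extend boundedly and continuously, and dominated convergence applies. ∎

## B Proof of Theorem 1

### B.1 A perturbation with negative redundancy

Take $\nu=\omega$. The posterior has a continuous density $p$ relative to $\omega$, with $\mathbb E\,p(x)=1$. Let $B=\sup p\ge1$. Since $ZB=\sup L\le1$, we have $\mathbb EB\le e^T$. Below, $C$ denotes constants depending only on $d$, and $\eta=\varepsilon^3\log(1/\varepsilon)$.

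Consider the six tuning curves

$$
\lambda_i^\pm(x)=\operatorname{ReLU}\big(\pm(x_1+i\varepsilon x_2)\big),\qquad i\in\{-1,0,1\},
$$

with weights $(\gamma_{-1},\gamma_0,\gamma_1)=(1,-2,1)$ on each side. The redundancy is homogeneous of degree one in each tuning curve. After absorbing their gains into the weights, these curves therefore define a signed measure $\delta_\varepsilon$ on the sphere.

Index the six curves by $r$, and let $\psi=\sum_r\gamma_r\lambda_r$. Then $H_\omega(\delta_\varepsilon,\delta_\varepsilon)$ is the expectation of

$$
\sum_{r,r'}\gamma_r\gamma_{r'}\,u_{rr'}\log u_{rr'}\ -\ 2\sum_r\gamma_r\langle\lambda_r\psi\rangle\log l_r\ -\ \big(\langle\psi^2\rangle-\langle\psi\rangle^2\big).\tag{5}
$$

The last contribution is nonpositive. We bound the others by $CB\eta$, and find their limits for each fixed posterior.

The function $\psi$ vanishes outside the band $|x_1|\le\varepsilon$. This band has posterior mass at most $CB\varepsilon$, and every $\lambda_r\le2\varepsilon$ on it. We will use an elementary bound. If $0\le h\le CB\varepsilon^3$ and $h/C\le l\le C$, then

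$$
|h\log l|\le CB\eta,\qquad\text{and}\qquad |h\log l|=o(\eta)\ \text{ if }h=o(\varepsilon^3).\tag{6}
$$

To see this, use $|\log l|\le C+|\log h|$ and treat $h\ge\varepsilon^3$ and $h<\varepsilon^3$ separately.

In the next two steps we treat the $+$ side, as the other is identical. Let $m$ be the posterior mass of $\{x_1>0\}$. If $m=0$, then $p=o(1)$ uniformly on the band, so (6) makes the terms in those steps $o(\eta)$.

**The second sum.** The quantity $h=\langle\lambda_i^+|\psi|\rangle$ is at most $CB\varepsilon^3$ and at most $Cl_i^+$, so (6) gives the uniform bound. If $m>0$, then $l_i^+$ has a positive limit, and the term is $O(\varepsilon^3)=o(\eta)$.

**Same-side pairs in the first sum.** For real $i,j\in[-1,1]$, let

$$
u^0(i,j)=\big\langle(x_1+i\varepsilon x_2)(x_1+j\varepsilon x_2)\mathbf 1_{x_1>0}\big\rangle,\qquad V=u^0(0,0).
$$

Then $|u_{ij}-u^0(i,j)|\le CB\varepsilon^3$ and $|u^0-V|\le2\sqrt{V\varepsilon^2m}+\varepsilon^2m$. At least half of the mass $m$ lies in $\{x_1\ge m/(CB)\}$. Hence $m^3\le CB^2V$, or

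$$
\varepsilon^2m\le CV^{1/3}(B\varepsilon^3)^{2/3}.\tag{7}
$$

Fix a large constant $C_0$. If $V\le C_0B\varepsilon^3$, then all $u_{ij}\le CB\varepsilon^3$, and (6) applies.

Otherwise, $u_{ij}$ and $u^0$ lie in $[V/2,2V]$. Replacing $u_{ij}$ by $u^0$ changes the sum by at most $CB\varepsilon^3(1+|\log V|)$. The resulting sum is a mixed second difference. The function $u^0$ is affine in each variable, with $|\partial_iu^0|,|\partial_ju^0|\le C\sqrt{V\varepsilon^2m}$ and $|\partial_i\partial_ju^0|\le\varepsilon^2m$. By (7), the sum is bounded in absolute value by

$$
\sup\big|\partial_i^2\partial_j^2(u^0\log u^0)\big|\le C(\varepsilon^2m)^2/V\le CB\varepsilon^3 .
$$

Since $\varepsilon^3\le V\le1$, this again gives the bound $CB\eta$. For a fixed posterior with $m>0$, this second case eventually holds, and the sum is $O(\varepsilon^3)=o(\eta)$.

**Opposite-side pairs in the first sum.** The product $\lambda_i^+\lambda_j^-$ is supported in the band, so (6) gives the uniform bound. Rescale $x_1$ by $\varepsilon$ and use $\int(s+b)_+(-s-b')_+\,ds=(b-b')_+^3/6$. This gives

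$$
\langle\lambda_i^+\lambda_j^-\rangle=\varepsilon^3|i-j|^3\big(p_{\operatorname{sign}(i-j)}+o(1)\big),\qquad p_\pm=C_d\int_{\{x_1=0\}}p(x)\,(\pm x_2)_+^3 ,
$$

where $C_d>0$ and the integral is over the equator. The terms with $i=j$ vanish. Since $\sum_{i>j}\gamma_i\gamma_j(i-j)^3=4$, opposite-side pairs in both orders contribute $-24(p_++p_-)\eta+o(\eta)$ to (5).

Dominated convergence now yields

$$
\limsup_{\varepsilon\to0}\ \eta^{-1}H_\omega(\delta_\varepsilon,\delta_\varepsilon)\le-24\,\mathbb E(p_++p_-)<0 .
$$

### B.2 From instability to gauge dependence

Fix a small $\varepsilon$. Since $H_\omega$ is continuous, we can smooth $\delta_\varepsilon$ to a measure $\delta$ with bounded density and $H_\omega(\delta,\delta)<0$. By rotation invariance, replacing $\delta$ by $\delta-\delta(1)\omega$ lowers this value by $\delta(1)^2H_\omega(\omega,\omega)$, which is nonnegative because $\phi\ge0$.

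We may therefore assume that $\delta(1)=0$. By Lemma 1, $\omega+\theta\delta$ is a population with more information than $\omega$ for small $\theta>0$.

Next, suppose that $\Delta(\nu)=0$. Averaging over rotations gives $K_\nu=K_\omega$. Adding the values at $x$ and $-x$ gives

$$
\int|w\cdot x|\,(w\cdot x')_+\,d(\nu-\omega)=0\qquad\text{for all }x,x'.
$$

The transform with kernel $|w\cdot x|$ is injective on even signed measures (Schneider, 2014, §3.5). Hence the even part of $(w\cdot x')_+\,d(\nu-\omega)$ vanishes. This measure lives on an open hemisphere, so it vanishes itself. As $x'$ is arbitrary, $\nu=\omega$.

Thus $\Delta>0$ at every optimum. Both $\Delta$ and $\mathcal F$ are continuous on the compact space of populations, which gives $\varepsilon_0$. ∎

## C The weak-modulation expansion

Assume (W). For $y,y'\in\mathbb R^d$, define $\bar G(y)$ and $\bar H(y,y')$ by (1), with $\lambda=f(y\cdot x)$, $\lambda'=f(y'\cdot x)$, and the posterior generated by $\nu$. Then $G_\nu(w)=\bar G(aw)$ and $H_\nu(w,w')=\bar H(aw,aw')$.

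These functions have two useful properties.

1. Each of their derivatives is bounded uniformly in $a$ and $\nu$. Indeed, $l,l',u$ stay in a compact subset of $(0,\infty)$. Each derivative of an integrand is therefore at most $C\langle1+|x|^r\rangle$ for some $r$, and the expectation of this is a moment of the prior.
2. At $y=0$, the quantities $c$, $v$, and $q/u-v/l-v'/l'$ all vanish. Hence $\bar H=O(|y|^2)$, and likewise $\bar H=O(|y'|^2)$. Also $\bar G=O(|y|^2)$, since $\bar G\ge0=\bar G(0)$.

### C.1 The Gaussian limit

**Lemma 4.** *Let $a\to0$ and $M_2(\nu_a)\to M$. Then $\bar G$ and $\bar H$ converge, locally uniformly with all derivatives, to the same expressions for the posterior $\mathcal N(m,\Sigma)$, where $\Sigma=(I+dSM)^{-1}$ and $m\sim\mathcal N(0,I-\Sigma)$.*

*Proof.* Use as reference a Poisson process $\mathcal P$ of intensity $T\nu_a$. The likelihood ratio satisfies

$$
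\log L_a(x)=\int\log\lambda_w(x)\,d(\mathcal P-T\nu_a)+T\int\big(\log\lambda_w(x)-\lambda_w(x)+1\big)d\nu_a .
$$

Put $Y_a=a\int w\,d(\mathcal P-T\nu_a)$. For fixed $x$, the first term is $Y_a\cdot x$ plus a centered error of variance $O(Ta^4)\to0$. The second tends to $-\frac12dS\,x^\top Mx$. Moreover, $Y_a$ converges in law to $Y\sim\mathcal N(0,dSM)$, because its cumulants of order at least three are $O(Ta^3)$.

Couple the processes so that $Y_a\to Y$ almost surely. Then $L_a$ converges to $L_\infty=\exp(Y\cdot x-\frac12dS\,x^\top Mx)$ in measure, jointly in $x$ and the reference randomness. All these functions have integral one, so Scheffé's lemma gives convergence in $L^1$.

Each also has mean one at every fixed $x$. By Cauchy–Schwarz, the convergence therefore persists after multiplying by any polynomially bounded function of $x$. Hence $Z$ and the posterior averages in (1) converge, and the moments of the prior give uniform integrability. This proves pointwise convergence of $\bar G$ and $\bar H$. Property 1 and the Arzelà–Ascoli theorem give the rest. ∎

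It follows that **optimal populations satisfy $M_2(\nu_a)\to I/d$.** To see this, pass to a weak limit with second moment $M$. By Lemma 4, $G_{\nu_a}(w)/a^2$ converges uniformly to $\frac12w^\top\Sigma w$ for information, or to $|\Sigma w|^2$ for reconstruction.

The limiting population is supported on the maximizers of this form, which lie in the bottom eigenspace of $M$. Its support also spans the range of $M$. The bottom eigenvalue therefore cannot be zero, and its eigenspace must be all of $\mathbb R^d$.

### C.2 Diagonalizing the redundancy

Fix $k\ge3$. For a bounded linear functional $\delta$ on $C^2(\mathbb S^{d-1})$, with norm $\|\delta\|_*$, put $M_j(\delta)=\delta(w^{\otimes j})$ and

$$
\|\delta\|_a^2=\sum_{j=2}^{k-1}a^{2j}\|M_j(\delta)\|^2+a^{2k}\|\delta\|_*^2 .
$$

**Lemma 5.** *As $a\to0$ and $M_2(\nu)\to I/d$, uniformly in $\nu$, $\delta$ and $\delta'$,*

$$
H_\nu(\delta,\delta')=\sum_{j=2}^k\rho_ja^{2j}\,M_j(\delta)\cdot M_j(\delta')+o(1)\,\|\delta\|_a\|\delta'\|_a .\tag{8}
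$$

*Proof.* It suffices to argue along an arbitrary sequence. Expand $\bar H$ to order $k$ in $y$, and then to order $k$ in $y'$. By property 2, degrees zero and one are absent.

At $y=aw$, applying $\delta$ to a term of degree $2\le j\le k$ gives $O(a^j\|M_j(\delta)\|)=O(\|\delta\|_a)$. A Taylor remainder has $C^2$ norm $O(a^{k+1})$ in $w$, so it gives $O(a\|\delta\|_a)$. By property 1, these bounds multiply across the two variables. Terms containing a remainder are therefore $O(a)\|\delta\|_a\|\delta'\|_a$. By Lemma 4, replacing the remaining coefficients by their Gaussian limits costs $o(1)\|\delta\|_a\|\delta'\|_a$.

It remains to compute the limiting Taylor series. Now $\Sigma=\sigma^2I$ and $m\sim\mathcal N(0,S\sigma^2I)$. Put $z=y\cdot m$, $z'=y'\cdot m$, and $t=y\cdot y'$. On Taylor series, averaging over the Gaussian posterior gives

$$
l=e^{\sigma^2|y|^2\partial_z^2/2}f(z),\qquad u=e^{\sigma^2t\,\partial_z\partial_{z'}}(ll').
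$$

Gaussian integration by parts gives

$$
v=\sigma^2y\,\partial_zl,\qquad \frac qu-\frac vl-\frac{v'}{l'}=\sigma^2(y\,\partial_z+y'\partial_{z'})\log(1+c).
$$

Finally, the average over $m$ applies the operator

$$
\exp\Big[S\sigma^2\big(\tfrac12|y|^2\partial_z^2+t\,\partial_z\partial_{z'}+\tfrac12|y'|^2\partial_{z'}^2\big)\Big]\tag{9}
$$

and evaluates at $z=z'=0$.

The result is a series in $|y|^2$, $|y'|^2$ and $t$. Both $c$ and $v\cdot v'$ are divisible by $t$, so the series is divisible by $t^2$. Its terms free of $|y|^2$ and $|y'|^2$ are exactly (4). At $(aw,aw')$, its truncation is therefore $\sum_{j=2}^k(\rho_j+O(a^2))\,a^{2j}(w\cdot w')^j$. Applying $\delta\otimes\delta'$ proves (8). ∎

## D Proof of Theorem 2

Let $\nu_a$ be optimal along a sequence $a\to0$. Passing to a subsequence, we may assume that it converges weakly. It suffices to prove each assertion along every such sequence. By Appendix C.1, Lemma 5 applies on all the segments used below.

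### D.1 Limits of optimal populations

Let $\delta=\nu-\omega$, where $M_2(\nu)\to I/d$. Equations (2) and (8) give

$$
\frac{2}{T^2}\big[\mathcal F(\omega)-\mathcal F(\nu)\big]=\sum_{j=2}^{k-1}(\rho_j+o(1))\,a^{2j}\|M_j(\delta)\|^2+a^{2k}\big(\rho_k\|M_k(\delta)\|^2+o(1)\big).\tag{10}
$$

For $\nu=\nu_a$, the left side is nonpositive. Hence

$$
\|\nu_a-\omega\|_a=O(a^k),\tag{11}
$$

and the limit lies in $\mathcal D_k$.

Comparing $\nu_a$ with any fixed $\nu'\in\mathcal D_k$ in (10) gives $\|M_k(\nu_a-\omega)\|^2\ge\|M_k(\nu'-\omega)\|^2-o(1)$. Rotation invariance of $\omega$ gives $\|M_k(\nu-\omega)\|^2=\|M_k(\nu)\|^2-\|M_k(\omega)\|^2$. This proves (a).

Below we write $U_\nu(w)=\int(w\cdot w')^k\,d\nu(w')$, so that $\|M_k(\nu)\|^2=\nu(U_\nu)$.

### D.2 The disentangled phase

Let $k=3$. On $\mathcal D_3$,

$$
\iint(w\cdot w')^3\,d\nu\,d\nu\le\iint(w\cdot w')^2\,d\nu\,d\nu=1/d .
$$

Equality holds exactly for uniform measures on orthonormal bases. We may thus assume that the limit is uniform on $e_1,\dots,e_d$. Its potential $U(w)=d^{-1}\sum_iw_i^3$ has nondegenerate global maxima at the $e_i$, and no other global maxima.

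Let $\Pi$ be the $L^2(\omega)$ projection onto quadratic forms, which include the constants. For a functional $\Lambda$ with $\|\Lambda\|_*\le1$, put $\delta'(\psi)=\Lambda(\psi-\Pi\psi)$. Then $M_2(\delta')=0$, $M_3(\delta')=M_3(\Lambda)$, and $\|\delta'\|_a=O(a^3)$.

Apply $\delta'$ to (3) on the segment from $\omega$ to $\nu_a$, and use (8) and (11). As $\Lambda$ is arbitrary,

$$
\frac{G_{\nu_a}(w)}{T|\rho_3|a^6}=w^\top A_aw+U(w)+o(1)\quad\text{in }C^2,
$$

for some symmetric matrix $A_a$. Shift the left side by a constant so that its maximum is $1/d$, and absorb the shift into $A_a$.

There are support points $w^{(i)}\to e_i$, and each maximizes $G_{\nu_a}$. The value and tangential gradient at $w^{(i)}$ give $A_aw^{(i)}\to0$. Hence $A_a\to0$, and the normalized $G_{\nu_a}$ converges to $U$ in $C^2$.

For small $a$, it therefore has at most one global maximum near each $e_i$, and none elsewhere. This proves (b).

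### D.3 Geometry of the listed configurations

Let $\mathcal C=\{w_1,\dots,w_N\}$ be a configuration from the table, with uniform measure $\nu_*$. We need three properties.

- **(P1) Symmetry.** The symmetry group $\Gamma$ of $\mathcal C$ is transitive on $\mathcal C$. The stabilizer of a vertex fixes no nonzero tangent vector. Every $\Gamma$-invariant polynomial of degree below $k$ is constant on the sphere.
- **(P2) Extremality.** The maximizers of $\|M_k\|$ over $\mathcal D_k$ are the orthogonal images of $\nu_*$. The global maxima of $U_{\nu_*}$ are exactly the vertices, and they are nondegenerate.
- **(P3) Rigidity.** Let $\Lambda(\psi)=\sum_i[m_i\psi(w_i)+b_i\cdot\nabla\psi(w_i)]$, with $b_i\perp w_i$. If $\Lambda$ annihilates all polynomials of degree below $k$, then $m_i=0$ and $b_i=Aw_i$ for a single antisymmetric matrix $A$.

Property (P1) is classical. The groups are the dihedral, hyperoctahedral and icosahedral groups, the Weyl group of $E_8$, and the Conway group $\mathrm{Co}_0$. Their first nonradial invariants have degrees $k$, 4, 6, 8 and 12 respectively. For the last, see Huffman & Sloane (1979). We prove (P2) and (P3).

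**Polygons.** Write $\hat\nu_j=\int e^{\mathrm ij\vartheta}d\nu$. Membership of $\mathcal D_k$ means that $\hat\nu_1=\dots=\hat\nu_{k-1}=0$. In that case

$$
U_\nu(\vartheta)=\text{const}+2^{1-k}\operatorname{Re}(\hat\nu_ke^{-\mathrm ik\vartheta}),\qquad\|M_k(\nu)\|^2=\text{const}+2^{1-k}|\hat\nu_k|^2 .
$$

The maximum $|\hat\nu_k|=1$ forces the support into a regular $k$-gon. The vanishing lower coefficients then force equal weights. This gives (P2).

A nonzero trigonometric polynomial of degree below $k$ cannot have $k$ double zeros. Evaluating values and derivatives at the vertices is thus an injection from a space of dimension $2k-1$ into $\mathbb R^{2k}$. The annihilator of its image is one-dimensional, and contains the infinitesimal rotation. This gives (P3).

**The remaining configurations.** Write $k=2e+2$. Let $\kappa(w\cdot w')$ be the reproducing kernel of the homogeneous polynomials of degree $e$ in $L^2(\omega)$. Here $\kappa$ is a Gegenbauer polynomial of degree $e$, with simple zeros, and $\kappa(1)=\binom{d+e-1}{e}$.

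An equally weighted $(2e+1)$-design with $N=2\kappa(1)$ points is called *tight*. Tight designs are antipodal, and satisfy $\kappa(w_i\cdot w_j)=0$ whenever $w_i\ne\pm w_j$ (Delsarte et al., 1977). Each remaining configuration is, up to orthogonal maps, the unique tight design with its parameters. This is classical for the cross-polytope and the icosahedron, and due to Bannai & Sloane (1981) for the other two.

The polynomial $P(s)=(1-s^2)\kappa(s)^2$ is nonnegative on $[-1,1]$, has degree $k$, and has negative leading coefficient. For $\nu\in\mathcal D_k$, we therefore have

$$
0\le\int P(w\cdot w')\,d\nu(w')=C_1-C_2U_\nu(w),\qquad C_2>0,\tag{12}
$$

with constants independent of $\nu$ and $w$. For $\nu_*$, this vanishes at every vertex.

Suppose that (12) vanishes at some $w$. Integrating the polynomial $(1+s)\kappa(s)^2$, which has degree $k-1$, then gives $2\kappa(1)^2\nu(\{w\})=\kappa(1)$. Hence $\nu(\{w\})=1/N$.

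Any maximizer of $\nu(U_\nu)$ makes (12) vanish on its support, so it is a tight design. Likewise, $U_{\nu_*}$ is maximal only at vertices. Near $w_i$, the integral in (12) is at least $P(w\cdot w_i)/N\ge|w-w_i|^2/C$. This gives (P2).

For (P3), write $w_{-j}=-w_j$. First apply $\Lambda$ to $(r+y\cdot w)\,\kappa(w\cdot w_j)^2$, for arbitrary $r\in\mathbb R$ and $y\in\mathbb R^d$. This function vanishes with its gradient at every vertex except $\pm w_j$, so

$$
r(m_j+m_{-j})+(y\cdot w_j)(m_j-m_{-j})+y\cdot(b_j+b_{-j})=0 .
$$

Thus $m_j=0$ and $b_{-j}=-b_j$.

Next apply $\Lambda$ to $\kappa(w\cdot w_i)\kappa(w\cdot w_j)$, with $w_i\ne\pm w_j$. This gives

$$
2\kappa(1)\,\kappa'(w_i\cdot w_j)\,(b_i\cdot w_j+b_j\cdot w_i)=0 .
$$

The zeros of $\kappa$ are simple, so $b_i\cdot w_j=-b_j\cdot w_i$. This also holds trivially when $w_i=\pm w_j$. Since $\sum_jw_jw_j^\top=(N/d)I$, we obtain $b_i=Aw_i$ with $A=-(d/N)\sum_jw_jb_j^\top$. The same relation shows that $A$ is antisymmetric, which proves (P3).

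### D.4 Exact optimality at nonzero modulation

Apply an orthogonal map to $\nu_a$ so as to minimize

$$
D=\int\operatorname{dist}(w,\mathcal C)^2\,d\nu_a .
$$

By (a) and (P2), $D\to0$. Put $\delta=\nu_a-\nu_*$ and $E^2=\sum_{j=2}^{k-1}\|M_j(\delta)\|^2$. We show that $\delta=0$ for small $a$.

**Step 1: moving mass off the vertices is costly.** For $\|\Lambda\|_*\le1$, put $\delta'(\psi)=\Lambda(\psi^\Gamma-\omega(\psi))$, where $\psi^\Gamma$ is the average of $\psi$ over $\Gamma$. By (P1), both $\delta'$ and $\nu_*-\omega$ annihilate polynomials of degree below $k$. Both therefore have $\|\cdot\|_a=O(a^k)$.

The functions $G_{\nu_*}$ and $U_{\nu_*}$ are $\Gamma$-invariant, so (3) and (8) give

$$
\frac{G_{\nu_*}-\omega(G_{\nu_*})}{T|\rho_k|a^{2k}}\longrightarrow U_{\nu_*}-\omega(U_{\nu_*})\quad\text{in }C^2 .
$$

By (P1), $G_{\nu_*}$ has equal values and zero gradient at the vertices. Together with (P2), this implies, for small $a$,

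$$
\delta(G_{\nu_*})\le-Ta^{2k}D/C.\tag{13}
$$

**Step 2: $D$ and $E$ control $\delta$.** Partition the sphere into cells according to the nearest vertex. Let $m_i$ be the $\nu_a$-mass of cell $i$, minus $1/N$. Let $b_i$ be the integral of $w-(w\cdot w_i)w_i$ over that cell, with respect to $\nu_a$. Let $\Lambda$ be the corresponding functional in (P3). Taylor's theorem gives $\|\delta-\Lambda\|_*\le CD$.

Hold the cells fixed and rotate the vertices. Minimality of $D$ then gives $\sum_ib_i\cdot Aw_i=0$ for every antisymmetric $A$. By (P3), on the subspace defined by this condition, $(m_i,b_i)$ is determined linearly by the action of $\Lambda$ on polynomials of degree below $k$.

Since $k\ge4$, those polynomials are spanned on the sphere by homogeneous ones of degrees $2,\dots,k-1$. Hence

$$
\|\delta\|_*\le C(E+D).\tag{14}
$$

**Step 3: comparison.** By (8), on the segment from $\nu_*$ to $\nu_a$,

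$$
H(\delta,\delta)\ge a^{2k-2}E^2/C-Ca^{2k}\|\delta\|_*^2 .
$$

Combining this with (2), (13) and (14), we obtain

$$
0\le\frac{\mathcal F(\nu_a)-\mathcal F(\nu_*)}{T^2a^{2k}}\le-\frac DC-\frac{E^2}{Ca^2}+C(E^2+D^2).
$$

As $a\to0$ and $D\to0$, this forces $D=E=0$. By (14), $\nu_a=\nu_*$. An optimum exists and $\mathcal F$ is orthogonally invariant, so every orthogonal image of $\nu_*$ is optimal. This proves (c). ∎

### D.5 Finitely many cell types imply a gauge-dependent RSM

Let $\nu$ have finitely many atoms $w_i$, and suppose that $K_\nu$ is rotation-invariant. Then

$$
F(x)=K_\nu(x,x)-2K_\nu(x,0)+1=\sum_i\nu(\{w_i\})\big(f(a\,w_i\cdot x)-1\big)^2
$$

is bounded and radial. Choose unit vectors $n_i\perp w_i$. The operator $\prod_i(n_i\cdot\nabla)^2$ annihilates $F$. So does its average over rotations, which is a positive multiple of a power of the Laplacian.

The Fourier transform of $F$ is then supported at the origin, so $F$ is a bounded polynomial, and hence constant. But $F(0)=0$, while $f'(0)=1$ implies $F\not\equiv0$. Therefore $\Delta(\nu)>0$.

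Rescaling $x$ shows that, for fixed $\nu$, the value $\Delta(\nu)$ does not depend on $a$. It is also lower semicontinuous in $\nu$, being a supremum of continuous functions. It therefore stays bounded away from zero in cases (b) and (c).
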